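# A SHORT CONVERGENCE PROOF FOR THE CHEN–GOLDFARB ACTIVE SET METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems for the active set Newton method of Chen and Goldfarb for mathematical programs with linear complementarity constraints (MPLCC). The method is left unchanged. Suppose that the objective is twice continuously differentiable, the feasible level set is bounded, the MPLCC linear independence constraint qualification holds on the feasible region, and the Hessian estimates are bounded and uniformly positive definite on the working subspaces. Then every accumulation point of the iterates is strongly stationary, hence B-stationary. Suppose also that second-order sufficiency and strict complementarity hold at one accumulation point, and that the method's cap on one multiplier is large enough. Then the whole sequence converges superlinearly, and quadratically if the Hessian is locally Lipschitz. The proof rests on one descent inequality, applied to a fixed finite number of line search trials. It uses only linear algebra, compactness and Taylor's theorem.

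**Key words.** linear complementarity constraints, active set method, B-stationary point, global convergence, local convergence

## 1. Introduction.

Let the indices $1,\dots,N$ be divided into a set $\mathcal I$ and a set $\mathcal C$, and let $\mathcal C$ be divided into pairs $\{i,i'\}$. An MPLCC in standard form is the problem

$$
\min\ f(x)\quad\text{s.t.}\quad Ax=b,\quad x\ge 0,\quad x_ix_{i'}=0\ \ (i\in\mathcal C),\tag{1.1}
$$

where $f:\Re^N\to\Re$ is twice continuously differentiable. Such problems arise when the lower level of a bilevel program is replaced by its optimality conditions.

The feasible region of (1.1) has corners where both members of a pair vanish. A descent method can approach a corner along one branch and miss a descent direction on the other. Chen and Goldfarb [4] avoid this by allowing a pair to change branch when it is within a tolerance of the corner. They prove that accumulation points are B-stationary [4, Theorem 4.8] and that the local rate is quadratic [4, Theorem 5.7]. Their analysis is long, mainly because the tolerance, the direction and the step size all change during the line search.

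### 1.1. Related work.

The method of [4] descends from projected Newton methods [1], and its working sets are of the type introduced by Facchinei, Fischer and Kanzow [6]. An earlier $\varepsilon$-active set method for MPLCCs is due to Fukushima and Tseng [8]. Later methods that reach B-stationary points include those of Kirches, Larson, Leyffer and Manns [9], Nurkanović and Leyffer [11], and Birgin and Martínez [2, 3]. These are different algorithms. For the algorithm of [4] we know of no proof other than the original one.

Our global argument follows a classical principle, found in Polak's algorithm models [13]: a descent method cannot accumulate at a point near which it always gains a fixed amount. The closest uses of this principle are [9, Lemma 4.5] and Olikier and Waldspurger [12, Proposition 5.3]. Both show that steps of a fixed small length are accepted near a point that is not B-stationary. A coordinatewise description of stationarity similar to (2.2) below appears in [2] for problems without equality constraints.

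From [4] we take the algorithm, the identity (3.12), and the Newton error and Taylor computations in Lemma 5.2. All of these are written out here.

### 1.2. Contribution.

We prove both theorems of [4], with three simplifications.

First, the thirteen index sets that define the step in [4] reduce to one test, (3.4). The two sixteen-item case lists in [4, Lemmas 3.3 and 4.3] then reduce to one inequality, (3.10). It says that the predicted decrease dominates the squared violation of stationarity in every coordinate whose partner is within the current tolerance.

Second, near a nonstationary limit this bound does not depend on the trial number, as long as that number is held fixed and the working set tolerance stays away from zero. We can therefore fix one trial that must succeed, without taking limits of directions, step sizes or index sets. One lemma of routine bounds replaces the seven lemmas of [4, Section 4].

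Third, our global theorem is slightly sharper: it shows that the newly computed multipliers always have the correct limit. Under strict complementarity this puts every active constraint in the working set. The local proof then needs none of the four outside results used in [4], namely the second-order theorem of [14], the convergence lemma of [10], the error bound of [7] and the lemma of [5].

Three points in the statements of [4] need care. The word "either" in the global theorem must be read as a disjunction. One condition in the local theorem has "min" printed for "max". The quadratic rate tacitly uses more smoothness than $C^2$. Remarks 4.1 and 5.1 show by examples that the statements are false otherwise. The examples are not used in the proofs.

Section 2 fixes notation. Section 3 states the algorithm and proves the descent inequality. Sections 4 and 5 treat global and local convergence, and Section 6 concludes.

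## 2. Preliminaries.

Norms are Euclidean, and the minimum of two vectors is taken componentwise. A limit *along* $\mathcal K$ is a limit as $k\to\infty$ in the infinite index set $\mathcal K$. Define the linear map $\pi$ by

$$
\pi_i(x)=x_{i'}\quad(i\in\mathcal C),\qquad \pi_i(x)=0\quad(i\in\mathcal I).
$$

At a feasible point, $\pi_i(x)>0$ implies $x_i=0$.

**Definition 2.1.** *A feasible point $x$ is B-stationary if $\nabla f(x)^\top(\tilde x-x)\ge0$ for all feasible $\tilde x$ near $x$. It is S-stationary (strongly stationary) with multipliers $(y,\lambda)$ if*

$$
\nabla f(x)+A^\top y-\lambda=0,\tag{2.1}
$$

$$
\min\{x_i,\lambda_i\}=0\quad\text{whenever }\pi_i(x)=0.\tag{2.2}
$$

*In that case we also call the triple $(x,y,\lambda)$ S-stationary.*

Condition (2.2) says that $\lambda_i=0$ if $x_i>0$, and that $\lambda_i\ge0$ if $i\in\mathcal I$ or if both members of the pair of $i$ vanish. It is therefore the condition of [4, Definition 2.4].

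S-stationarity implies B-stationarity. Indeed, a feasible $\tilde x$ near $x$ has $\tilde x_i=0$ wherever $\pi_i(x)>0$, and $\lambda_i\ge0$ at all other indices. Since $\lambda^\top x=0$, we get $\nabla f(x)^\top(\tilde x-x)=\lambda^\top\tilde x\ge0$.

Call an index set $\mathcal W$ *independent* if the rows of $A$ and the unit vectors $e_i$, $i\in\mathcal W$, are linearly independent. Put $\mathcal S(\mathcal W)=\{s\mid As=0,\ s_{\mathcal W}=0\}$.

**Definition 2.2.** *The MPLCC-LICQ holds at a feasible point $x$ if $\{i\mid x_i=0\}$ is independent.*

Under this condition the multipliers of an S-stationary point are unique.

Given a symmetric matrix $H$, a set $\mathcal W$ and data $(g,\varpi)$, the *Newton system* for $(d,y,\lambda)$ is

$$
Hd+A^\top y-\lambda=-g,\qquad Ad=0,\qquad d_{\mathcal W}=\varpi,\qquad \lambda_i=0\ \ (i\notin\mathcal W).\tag{2.3}
$$

This square system is nonsingular if $\mathcal W$ is independent and $H$ is positive definite on $\mathcal S(\mathcal W)$. Indeed, for zero data we have $d\in\mathcal S(\mathcal W)$ and $d^\top Hd=0$. Hence $d=0$, and independence gives $(y,\lambda)=0$.

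## 3. Algorithm.

The following is Algorithm 3.1 of [4] in our notation. Remark 3.1 gives the correspondence.

**Algorithm 3.1.**

**Step 0. Initialization.** Choose $\eta,\kappa,\beta,\nu\in(0,1)$, $\sigma\in(0,\frac12)$, $\gamma>1$, $\theta^{\max}>0$ and $\varepsilon_0>0$. Choose a feasible $x^0$, any $y^0,\lambda^0$, and $\theta_0\ge0$. Set $k=0$.

**Step 1. Working set.** Let

$$
z^k=\lambda^k+\theta_k\pi(x^k),\qquad R^k=\big(\nabla f(x^k)+A^\top y^k-\lambda^k;\ \min\{x^k,z^k\}\big).\tag{3.1}
$$

If $\{i\mid x_i^k\le\min\{\varepsilon_k,\|R^k\|^\eta\}\}$ is independent, set $\varepsilon_{k,0}=\varepsilon_{k+1}=\varepsilon_k$. If not, set $\varepsilon_{k,0}=0$ and $\varepsilon_{k+1}=\kappa\varepsilon_k$. Define

$$
t_{k,j}=\min\{\nu^j\varepsilon_{k,0},\|R^k\|^\eta\}\quad(j\ge0),\qquad \mathcal W_k=\{i\mid x_i^k\le t_{k,0}\}.\tag{3.2}
$$

Let $H^k=\nabla^2f(x^k)$ if this matrix is positive definite on $\mathcal S(\mathcal W_k)$. Otherwise let $H^k$ be a symmetric modification that is. In iteration $k$, system (2.3) is always taken with $H=H^k$ and $\mathcal W=\mathcal W_k$.

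**Step 2. Multipliers.** Solve (2.3) with data $(\nabla f(x^k),0)$ to get $(d^k,y^{k+1},\lambda^{k+1})$. Stop if $(x^k,y^{k+1},\lambda^{k+1})$ is S-stationary.

**Step 3. Line search.** Let $\gamma_k=\gamma\max\{1;\ x_i^k,\ i\in\mathcal C\cap\mathcal W_k\}$. For $j=0,1,\dots$, form *trial $j$* as follows. Its step size is given by

$$
\alpha_{k,0}=1,\qquad \alpha_{k,j}=\max\{\beta\alpha_{k,j-1};\ x_i^k/\gamma_k,\ i\in\mathcal C,\ x_i^k\le t_{k,j}\}\quad(j\ge1).\tag{3.3}
$$

Write $x=x^k$, $\lambda=\lambda^{k+1}$ and $\alpha=\alpha_{k,j}$. Label each pair $(u,v)$ so that $x_u=0$, in either way if both members vanish. The pair *switches* if

$$
x_v\le t_{k,j}\quad\text{and}\quad\lambda_u<\min\{0,\lambda_v\}.\tag{3.4}
$$

For a switching pair set

$$
\varpi_u=-\lambda_u+x_v/\alpha,\qquad \varpi_v=-x_v/\alpha.\tag{3.5}
$$

For every other pair set $\varpi_u=0$. For all remaining $i\in\mathcal W_k$, each of which has $\pi_i(x)=0$, set

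$$
\varpi_i=-\min\{x_i,\lambda_i\}.\tag{3.6}
$$

Let $d^{k,j}$ be the primal part of the solution of (2.3) with data $(\nabla f(x),\varpi)$, and put $\delta_{k,j}=-\nabla f(x)^\top d^{k,j}$. The trial *succeeds* if

$$
x+\alpha d^{k,j}\ge0\quad\text{and}\quad f(x+\alpha d^{k,j})\le f(x)-\sigma\alpha\delta_{k,j}.\tag{3.7}
$$

Let $j_k$ be the first successful trial, and set $x^{k+1}=x^k+\alpha_{k,j_k}d^{k,j_k}$.

**Step 4. Update.** With $\inf\emptyset=\infty$, set

$$
\theta_{k+1}=\min\Big\{\theta^{\max},\ \inf\{\theta\ge0\mid\lambda_i^{k+1}+\theta\pi_i(x^{k+1})\ge0\ \ \forall i\in\mathcal C\}\Big\}.\tag{3.8}
$$

Increase $k$ by one and return to Step 1.

*Remark 3.1.* In [4], $\mathcal I$ indexes the block $x_0$, the pairs are $(x_{1,i},x_{2,i})$, and $\theta_k,\theta^{\max}$ are called $z_3^k,z_3^{\max}$. The vector $R^k$ is the residual [4, (2.6)] without its last entry, which vanishes at feasible points. Formula (3.3) is the solution of [4, (3.13)], because the step sizes are nonincreasing (Lemma 3.1). Rule (3.6) covers both $\mathcal I_+^k$ and $\mathcal I_-^k$. The sets of [4, (3.14)] correspond to our cases as follows, and in each row [4, (3.15)] prescribes the same $\varpi$ as Step 3.

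| Case | $x_u$ is $x_{1,i}$ | $x_u$ is $x_{2,i}$ |
|---|---|---|
| $x_v>t_{k,j}$ | $\mathcal A_1\setminus\mathcal A_{12}$, and $\mathcal B_{12}\cup\mathcal B_{13}$ if $v\in\mathcal W_k$ | $\mathcal A_2\setminus\mathcal A_{12}$, and $\mathcal B_{10}\cup\mathcal B_{11}$ if $v\in\mathcal W_k$ |
| $x_v\le t_{k,j}$, $\lambda_u\ge0$ | $\mathcal B_1\cup\mathcal B_2$ | $\mathcal B_1\cup\mathcal B_6$ |
| $x_v\le t_{k,j}$, $\lambda_v\le\lambda_u<0$ | $\mathcal B_3$ | $\mathcal B_7$ |
| the pair switches | $\mathcal B_4\cup\mathcal B_5$ | $\mathcal B_8\cup\mathcal B_9$ |

*Remark 3.2.* The formulas of Step 3 make sense for every $j$, whether or not the search reaches it. For trials that are not reached, fix any admissible labeling. If trial $J$ succeeds, then $j_k\le J$.

We number the assumptions as in [4].

**A1.** *Problem (1.1) has a feasible point.*

**A2.** *Every feasible point satisfies the MPLCC-LICQ.*

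**Lemma 3.1.** *Under A1 and A2, every $x^k$ is feasible and every $\mathcal W_k$ is independent. Each trial point $x^k+\alpha_{k,j}d^{k,j}$ satisfies all constraints of (1.1), except possibly the bounds $x_i\ge0$ with $i\notin\mathcal W_k$. Moreover, with $q=\max\{\beta,\nu\}$,*

$$
\beta^j\le\alpha_{k,j}\le\max\{1,\varepsilon_0\}\,q^j,\qquad \alpha_{k,j}\le1,\qquad x_v^k/\alpha_{k,j}\le\gamma_k\ \text{ for switching pairs.}\tag{3.9}
$$

*Proof.* Suppose $x^k$ is feasible. Then $\mathcal W_k$ either passed the test in Step 1 or equals $\{i\mid x_i^k=0\}$. So it is independent, and the Newton systems are uniquely solvable.

By (3.3), and by the choice of $\gamma_k$ when $j=0$, we have $\alpha_{k,j}\ge x_i^k/\gamma_k$ for all $i\in\mathcal C$ with $x_i^k\le t_{k,j}$. Since $t_{k,j}$ is nonincreasing in $j$, so is $\alpha_{k,j}$. Also $\beta\alpha_{k,j-1}\le\alpha_{k,j}\le\max\{\beta\alpha_{k,j-1},\nu^j\varepsilon_0\}$. Induction on $j$ gives (3.9).

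In the notation of Step 3, a switching pair moves to $(x_v-\alpha\lambda_u,\,0)$, whose first entry is positive. In every other pair $x_u$ stays zero. A coordinate governed by (3.6) moves to at least $(1-\alpha)x_i\ge0$. Finally $Ad^{k,j}=0$. This proves the claim about trial points, and (3.7) then makes $x^{k+1}$ feasible. ∎

The next lemma contains all the case analysis that the step rule requires.

**Lemma 3.2.** *Under A1 and A2, for all $k$ and $j$,*

$$
\delta_{k,j}\ \ge\ (d^k)^\top H^kd^k+\big(\min\{x_i^k,\lambda_i^{k+1}\}\big)^2\quad\text{for every $i$ with }\pi_i(x^k)\le t_{k,j}.\tag{3.10}
$$

*In particular $\delta_{k,j}\ge(d^k)^\top H^kd^k\ge0$. If the pair $(u,v)$ switches in trial $j$, then also*

$$
\alpha_{k,j}\delta_{k,j}\ \ge\ (\lambda_v^{k+1}-\lambda_u^{k+1})\,x_v^k.\tag{3.11}
$$

*Proof.* Use the notation of Step 3, and write $H=H^k$, $d=d^k$, $s=d^{k,j}$. Multiplying the first equation of both Newton systems by $d^\top$ gives $d^\top Hs=-\nabla f(x)^\top d=d^\top Hd$. Multiplying the first equation of Step 2 by $s^\top$ then gives

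$$
\delta_{k,j}=d^\top Hd-\sum_{i\in\mathcal W_k}\lambda_i\varpi_i.\tag{3.12}
$$

Here $d^\top Hd\ge0$, because $d\in\mathcal S(\mathcal W_k)$.

Put $\phi_i=\min\{x_i,\lambda_i\}$. Since $x_i\ge0$, we have $\lambda_i\phi_i\ge\phi_i^2$. Outside $\mathcal W_k$ both $\lambda_i$ and $\phi_i$ vanish. Group the terms $-\lambda_i\varpi_i$ as follows.

(a) An index $i\in\mathcal I$ contributes $\lambda_i\phi_i\ge\phi_i^2$.

(b) A pair that does not switch contributes $\lambda_v\phi_v\ge\phi_v^2$. If $\pi_u(x)=x_v\le t_{k,j}$, then (3.4) fails only because $\lambda_u\ge\min\{0,\lambda_v\}$. In that case $\phi_u^2=(\min\{0,\lambda_u\})^2\le(\min\{0,\lambda_v\})^2\le\phi_v^2$.

(c) A switching pair contributes $\lambda_u^2+(\lambda_v-\lambda_u)x_v/\alpha$, a sum of two nonnegative terms. The first equals $\phi_u^2$. If $\lambda_v<0$, then $\phi_v^2=\lambda_v^2<\lambda_u^2$. If $\lambda_v\ge0$, then $\phi_v^2\le\lambda_vx_v\le(\lambda_v-\lambda_u)x_v/\alpha$.

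Thus every contribution is nonnegative, and the one containing $i$ is at least $\phi_i^2$ whenever $\pi_i(x)\le t_{k,j}$. This proves (3.10). Inequality (3.11) follows from (c). ∎

The convergence theorems assume an infinite sequence of iterates. For completeness we check that the line search cannot stall.

**Proposition 3.3.** *Under A1 and A2, Step 3 ends after finitely many trials.*

*Proof.* Since Step 2 did not stop, either $d^k\ne0$ or (2.2) fails at $(x^k,\lambda^{k+1})$. By Lemma 3.2, $\inf_j\delta_{k,j}>0$. By (3.9), the directions $d^{k,j}$ are bounded in $j$ and $\alpha_{k,j}\to0$. As $x_i^k>0$ outside $\mathcal W_k$, Lemma 3.1 and Taylor's theorem give (3.7) for large $j$. ∎

## 4. Global convergence to B-stationarity.

From now on the algorithm is assumed to generate an infinite sequence. We add two assumptions.

**A3.** *The set $X$ of feasible points with $f(x)\le f(x^0)$ is bounded.*

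**A4.** *The matrices $H^k$ are bounded, and for some $\mu>0$ we have $s^\top H^ks\ge\mu\|s\|^2$ for all $k$ and all $s\in\mathcal S(\mathcal W_k)$.*

By Lemma 3.2 and (3.7), $f(x^k)$ is nonincreasing. Hence the iterates stay in the compact set $X$, and $f(x^k)-f(x^{k+1})\to0$.

**Lemma 4.1.** *Under A1–A4 there are positive constants $\bar\varepsilon,M,D,L$ with the following properties.*

*(i) $\varepsilon_{k,0}=\bar\varepsilon$ for all large $k$.*

*(ii) In every iteration, the solution of (2.3) with any data satisfies $\|(d,y,\lambda)\|\le M\|(g,\varpi)\|$.*

*(iii) The sequence $\{(y^k,\lambda^k)\}$ is bounded, and $\|d^{k,j}\|\le D$ for all $k,j$.*

*(iv) Trial $j$ of iteration $k$ succeeds if $\alpha_{k,j}\le\min\{t_{k,0}/D,\ \delta_{k,j}/L\}$.*

*Proof.* (i) If $\mathcal W$ is not independent, then by A2 no point of $X$ vanishes on $\mathcal W$. So $\max_{i\in\mathcal W}x_i$ has a positive minimum on $X$. There are finitely many such sets, and the test in Step 1 cannot fail once $\varepsilon_k$ is below all these minima. Hence it fails only finitely often.

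(ii) For each independent $\mathcal W$, consider the symmetric matrices $H$ with $\|H\|\le\sup_k\|H^k\|$ and $s^\top Hs\ge\mu\|s\|^2$ on $\mathcal S(\mathcal W)$. They form a compact set on which (2.3) is nonsingular. The inverse is continuous, hence bounded, on this set.

(iii) Apply (ii) first to Step 2 and then to Step 3. The vectors $\varpi$ are uniformly bounded by (3.9), since $\gamma_k$ is bounded.

(iv) For $i\notin\mathcal W_k$ we have $x_i^k>t_{k,0}\ge\alpha_{k,j}D$. So the trial point is nonnegative by Lemma 3.1. Choose $L$ with $D^2\|\nabla^2f\|\le L$ at all points within distance $D$ of $X$. By Taylor's theorem, the trial changes $f$ by at most

$$
-\alpha_{k,j}\delta_{k,j}+\tfrac12L\alpha_{k,j}^2\le-\tfrac12\alpha_{k,j}\delta_{k,j}\le-\sigma\alpha_{k,j}\delta_{k,j}.\qquad∎
$$

**Theorem 4.2.** *Let A1–A4 hold, and let Algorithm 3.1 generate an infinite sequence. Then $\{(x^k,y^{k+1},\lambda^{k+1})\}$ is bounded and each of its limit points is S-stationary. In particular, every accumulation point of $\{x^k\}$ is B-stationary.*

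*Proof.* Boundedness follows from Lemma 4.1. Let $(x^k,y^{k+1},\lambda^{k+1})\to(\bar x,\bar y,\bar\lambda)$ along $\mathcal K$. By Lemma 4.1(i), after passing to a subsequence we are in one of two cases.

*Case 1: $t_{k,0}\ge t>0$ on $\mathcal K$.* Suppose the limit is not S-stationary. We claim that there is a $c>0$, independent of $j$, such that

$$
\text{for each fixed }j,\qquad\delta_{k,j}\ge c\quad\text{for all large }k\in\mathcal K.\tag{4.1}
$$

If (2.1) fails, then $H^kd^k=\lambda^{k+1}-A^\top y^{k+1}-\nabla f(x^k)$ has a nonzero limit. So $\|d^k\|$ is eventually bounded away from zero, and (4.1) follows from $\delta_{k,j}\ge\mu\|d^k\|^2$. If (2.2) fails at $i$, then $\pi_i(x^k)\to0$ while $t_{k,j}\ge\nu^jt$. So (3.10) applies to $i$ for large $k$, and it gives (4.1) with $c=\frac12(\min\{\bar x_i,\bar\lambda_i\})^2$.

By (3.9) we can fix $J$ such that $\alpha_{k,J}\le\min\{t/D,\ c/L\}$ for all $k$. For large $k\in\mathcal K$, the bound (4.1) holds for all of $j=0,\dots,J$. Trial $J$ then succeeds by Lemma 4.1(iv). Hence $j_k\le J$, and

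$$
f(x^k)-f(x^{k+1})\ \ge\ \sigma\alpha_{k,j_k}\delta_{k,j_k}\ \ge\ \sigma\beta^Jc.
$$

This contradicts $f(x^k)-f(x^{k+1})\to0$.

*Case 2: $R^k\to0$ along $\mathcal K$.* We may assume $(y^k,\lambda^k)\to(y^*,\lambda^*)$ along $\mathcal K$. Since $\theta_k$ is bounded, $z_i^k\to\lambda_i^*$ whenever $\pi_i(\bar x)=0$. Taking limits in (3.1) shows that $(\bar x,y^*,\lambda^*)$ is S-stationary. It remains to show that $(\bar y,\bar\lambda)=(y^*,\lambda^*)$.

Let $\lambda_i^*\ne0$. If $\pi_i(\bar x)>0$, then $x_i^k=0$ for large $k\in\mathcal K$. Otherwise $\bar x_i=0<\lambda_i^*$, and for large $k\in\mathcal K$,

$$
x_i^k=\min\{x_i^k,z_i^k\}\le\|R^k\|\le\|R^k\|^\eta=t_{k,0}.
$$

In both cases $i\in\mathcal W_k$. Therefore $(0,y^*,\lambda^*)$ solves the Newton system of iteration $k$ with data $(\nabla f(\bar x),0)$. Subtracting this from the system of Step 2 and using Lemma 4.1(ii), we obtain

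$$
\|(d^k,\ y^{k+1}-y^*,\ \lambda^{k+1}-\lambda^*)\|\le M\|\nabla f(x^k)-\nabla f(\bar x)\|\to0.\qquad∎
$$

*Remark 4.1.* Theorem 4.8 of [4] speaks of limit points of "either" $\{(x^k,y^k,\lambda^k)\}$ or $\{(x^k,y^{k+1},\lambda^{k+1})\}$. What is proved and used there is that, along a subsequence on which both converge, at least one of the two limits is S-stationary. Theorem 4.2 shows that the second always is.

The first need not be. Take no equality constraints, $\mathcal I=\{1\}$, the pair $\{2,3\}$, and

$$
f(x)=x_1(1+2x_2)+\tfrac14(1-x_2x_3)e^2,\qquad e=1-x_2-x_3.
$$

Let $x^0=(0,\frac12,0)$, $\lambda^0=0$, $\varepsilon_0=1$ and $\sigma=\frac14$. Suppose inductively that $x_1^k=0$, $0<e\le\frac12$ and $\|R^k\|\ge1$. Then $\mathcal W_k=\{1,2,3\}$ and $\lambda^{k+1}=\nabla f(x^k)$, so

$$
\lambda_v^{k+1}=-\tfrac12e,\qquad\lambda_u^{k+1}=-\tfrac12e-\tfrac14(1-e)e^2.
$$

The pair switches in trial 0, and the new value of $e$ lies in $(0,e/2)$. The trial succeeds, since $\delta_{k,0}<\frac34e^2$ and $f$ falls by at least $\frac3{16}e^2$. The first entry of $R^{k+1}$ is $2(x_2^{k+1}-x_2^k)$, which has modulus at least 1. This closes the induction, and A1–A4 hold. Along even $k\ge2$ we have $x^k\to(0,1,0)$ and $\lambda_1^k=1$, whereas (2.1) requires $\lambda_1=3$.

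## 5. Quadratic local convergence.

Let $x^*$ be an accumulation point of $\{x^k\}$. It is S-stationary by Theorem 4.2. Let $(y^*,\lambda^*)$ be its unique multipliers, and put $\mathcal W^*=\{i\mid x_i^*=0\}$. The last two assumptions are second-order sufficiency and strict complementarity.

**A5.** *$\nabla^2f(x^*)$ is positive definite on $\mathcal S(\mathcal W^*)$.*

**A6.** *$\lambda_i^*\ne0$ for all $i\in\mathcal W^*$.*

As in [4], the cap in (3.8) must be large enough:

$$
\theta^{\max}\ \ge\ \max\{0;\ -\lambda_i^*/\pi_i(x^*),\ \pi_i(x^*)>0\}.\tag{5.1}
$$

We use repeatedly that, for feasible $x$ near $x^*$,

$$
\pi_i(x^*)>0\ \Longrightarrow\ \pi_i(x)>0\ \text{ and }\ x_i=0.\tag{5.2}
$$

Also, by (2.2) and A6, $\lambda_i^*>0$ whenever $i\in\mathcal W^*$ and $\pi_i(x^*)=0$.

**Lemma 5.1.** *Let A1–A4, A6 and (5.1) hold. If $x^k\to x^*$ along $\mathcal K$, then along $\mathcal K$ we have $(x^{k+1},y^{k+1},\lambda^{k+1})\to(x^*,y^*,\lambda^*)$ and $R^{k+1}\to0$.*

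*Proof.* All limits are along $\mathcal K$. Theorem 4.2 and uniqueness of the multipliers give $(y^{k+1},\lambda^{k+1})\to(y^*,\lambda^*)$. Hence $H^kd^k\to0$, and $d^k\to0$ by A4.

Suppose some labeled pair $(u,v)$ switches in trial $j_k$ for infinitely many $k\in\mathcal K$. Then $x_u^*=0$ and $\lambda_u^*\le0$. By A6, $\lambda_u^*<0$, so (2.2) forces $x_v^*>0$ and $\lambda_v^*=0$. For these $k$, (3.7) and (3.11) give

$$
f(x^k)-f(x^{k+1})\ \ge\ \sigma(\lambda_v^{k+1}-\lambda_u^{k+1})x_v^k\ \to\ \sigma|\lambda_u^*|x_v^*>0,
$$

which is impossible.

So for large $k\in\mathcal K$, each nonzero entry of the accepted $\varpi$ is given by (3.6), at an index with $\pi_i(x^k)=0$. By (5.2) such an index has $\pi_i(x^*)=0$, and then (2.2) shows that $\varpi\to0$. Lemma 4.1(ii) gives $\|d^{k,j_k}\|\le\|d^k\|+M\|\varpi\|\to0$. Thus $x^{k+1}\to x^*$.

The first block of $R^{k+1}$ now tends to zero by (2.1). The entries $\min\{x_i^{k+1},z_i^{k+1}\}$ with $\pi_i(x^*)=0$ tend to zero by (2.2). If $\pi_i(x^*)>0$, then $x_i^{k+1}=0$ eventually, and (3.8) gives

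$$
z_i^{k+1}\ge\min\{0,\ \lambda_i^{k+1}+\theta^{\max}\pi_i(x^{k+1})\}.
$$

The right side tends to zero by (5.1), so these entries tend to zero as well. ∎

**Lemma 5.2.** *Let A1–A6 and (5.1) hold, and let $x^{k-1}\to x^*$ along $\mathcal K$. Then for large $k\in\mathcal K$ we have $\mathcal W_k=\mathcal W^*$, $H^k=\nabla^2f(x^k)$, $j_k=0$, and*

$$
\|x^{k+1}-x^*\|\le M\|\rho^k\|,\qquad\rho^k=\nabla f(x^*)-\nabla f(x^k)-\nabla^2f(x^k)(x^*-x^k).\tag{5.3}
$$

*Proof.* Two applications of Lemma 5.1 give $x^k\to x^*$, $R^k\to0$ and $\lambda^{k+1}\to\lambda^*$ along $\mathcal K$. Let $k\in\mathcal K$ be large. Since $t_{k,0}\to0$, we have $\mathcal W_k\subseteq\mathcal W^*$. Since $\lambda^{k+1}$ vanishes outside $\mathcal W_k$, A6 gives $\mathcal W^*\subseteq\mathcal W_k$. By A5 the Hessian is then not modified.

Consider trial 0. A switching pair would lie in $\mathcal W^*$, so it would have $\lambda_u^*>0$, contrary to $\lambda_u^{k+1}<0$. Hence no pair switches. An index governed by (3.6) has $\pi_i(x^*)=0$ by (5.2), so $\lambda_i^*>0=x_i^*$ and $\varpi_i=-x_i^k$. The other entries are $\varpi_u=0=-x_u^k$. Thus $\varpi=-x^k_{\mathcal W^*}$.

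Let $(s,\tilde y,\tilde\lambda)$ be the solution of the Newton system in this trial, and put $\delta=\delta_{k,0}$. By (2.1), the triple $(x^k+s-x^*,\ \tilde y-y^*,\ \tilde\lambda-\lambda^*)$ solves (2.3) with data $(-\rho^k,0)$. Its norm is therefore at most $M\|\rho^k\|$, which tends to zero. It remains to show that trial 0 succeeds.

The point $x^k+s$ vanishes on $\mathcal W^*$ and tends to $x^*$, so it is nonnegative. If $i\in\mathcal W^*$ and $x_i^k>0$, then $\pi_i(x^*)=0$ by (5.2), so $\lambda_i^*>0$ and $\tilde\lambda_i>0$. Multiplying the first equation of (2.3) by $s^\top$ therefore gives

$$
s^\top H^ks=\delta-\sum_{i\in\mathcal W^*}\tilde\lambda_ix_i^k\le\delta.
$$

Since $s\to0$, Taylor's theorem yields

$$
f(x^k+s)-f(x^k)\le-\tfrac12\delta+o(\|s\|^2).
$$

By (3.10), $\mu\|d^k\|^2\le\delta$ and $\varpi_i^2\le\delta$ for every $i\in\mathcal W^*$. Together with $\|s\|\le\|d^k\|+M\|\varpi\|$, this gives $\|s\|^2=O(\delta)$. As $\sigma<\frac12$, (3.7) holds. ∎

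**Theorem 5.3.** *Let Algorithm 3.1 generate an infinite sequence with accumulation point $x^*$, and let A1–A6 and (5.1) hold. Then $(x^k,y^k,\lambda^k)\to(x^*,y^*,\lambda^*)$. For large $k$ the working set is $\mathcal W^*$ and the unit step is taken, and $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$. If $\nabla^2f$ is Lipschitz near $x^*$, then*

$$
\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2).
$$

*Proof.* Continuity of $\nabla^2f$ gives $\|\rho^k\|=o(\|x^k-x^*\|)$ along any subsequence on which $x^k\to x^*$. Hence there are $r>0$ and $k_0$ such that

$$
k\ge k_0,\quad\|x^{k-1}-x^*\|\le r\quad\Longrightarrow\quad\|x^{k+1}-x^*\|\le\tfrac12\|x^k-x^*\|.
$$

Otherwise the violating indices would contain a set $\mathcal K$ that contradicts Lemma 5.2.

By Lemma 5.1, for some $k\ge k_0$ both $x^{k-1}$ and $x^k$ lie within distance $r$ of $x^*$. By induction the distance is at least halved in every later iteration, so $x^k\to x^*$. Lemmas 5.1 and 5.2 now apply to the whole sequence. The rates follow from (5.3), since $\|\rho^k\|=O(\|x^k-x^*\|^2)$ when $\nabla^2f$ is Lipschitz near $x^*$. ∎

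*Remark 5.1.* This is Theorem 5.7 of [4], with two necessary clarifications.

(a) The estimate $\|\rho^k\|=O(\|x^k-x^*\|^2)$ is used in [4, (5.5)], and it is all that we need from the Lipschitz condition. It does not follow from $f\in C^2$. Take $f(x)=(x-1)^2+|x-1|^{5/2}$ on $x\ge0$, with $\varepsilon_0<1<x^0$. The working set is empty and the iterates remain above 1. The unit step maps the error $e$ to $5e^{3/2}/(8+15e^{1/2})$, so the order of convergence is $3/2$.

(b) Condition [4, (5.1)] is printed with "min" in place of "max", which would make it vacuous. The maximum is what the proof there uses, and the condition cannot be dropped. Take no equality constraints, $\mathcal I=\{1\}$, the pair $\{2,3\}$, and

$$
f(x)=\tfrac14(x_1-1)^2+(x_2-2)^2+(x_3-2)^2.
$$

Let $x^0=(\frac12,0,2)$, $\lambda^0=0$ and $\varepsilon_0=\theta^{\max}=1$. Then $\|R^k\|\ge2$ and $\mathcal W_k=\{1,2\}$ for all $k$, and each iteration halves $1-x_1$. Assumptions A1–A6 hold at the limit $(1,0,2)$, but the rate is linear.

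## 6. Conclusion.

Under A1–A4, global convergence of the Chen–Goldfarb method follows from inequality (3.10) and the observation that only a fixed number of trials need be examined. The same inequality supplies the estimate behind acceptance of the unit step. With the sharper form of the global theorem, it gives a self-contained proof of the local result under A5, A6 and (5.1), the rate being quadratic for a locally Lipschitz Hessian.

We have not addressed the question, raised in [4], of fast convergence without strict complementarity. In our proof A6 serves to exclude late switches and to identify the active set.
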